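\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vt}{\vartheta}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\bf Neural Network Machine Regression under Gradient Flow: Hereditary Synergies and a Local Oracle Property for Smooth Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural network machine regression (NNMR) multiplies each input by an $L_1$-penalized gate and leaves the first-layer weights unpenalized. Its criterion has no local minimizer with an open gate, so what it selects is decided by training. We analyze the gradient flow of this criterion for smooth networks of fixed size, allowing $p\gg n$ covariates. First, for bounded data, small penalties and any analytic nonpolynomial activation, we determine exactly which gates open in bounded time from almost every closed start. They are those reached by a chain of interactions or dependencies that adds one variable at a time. When this set is fixed, $O(\log p)$ observations suffice to find it. Second, suppose that the path, with bounded first-layer columns and a small gate penalty, comes near a sparse nondegenerate local minimizer of the population criterion. Then with high probability all gates outside its support close exactly and permanently, and the fit converges to the oracle estimator. No irrepresentable condition, reweighting, thresholding or early stopping is needed. For Gaussian covariates, no such minimizer uses an irrelevant variable, even if it is not global and the network is misspecified. For single-index models with a known link of slope bounded away from zero, the oracle property holds from closed gates with no assumption on the path.
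\end{abstract}

\section{Introduction}

Studies of diet and environmental exposure record many correlated variables, some of which matter only in combination. The investigator wants a short list that includes variables with no effect of their own and excludes those that are mere proxies for others.

For linear models the second requirement is well understood. The LASSO retains proxies unless the design satisfies an irrepresentable condition (Zhao and Yu, 2006; Zou, 2006). Concave penalties and reweighting remove this condition and can reproduce the \emph{oracle estimator}, the fit that uses only the relevant variables (Fan and Li, 2001; Fan, Xue and Zou, 2014). Some differential equations also pass through or near the oracle estimator. Their guarantees use an irrepresentable or restricted isometry condition together with a stopping rule (Osher et al., 2016; Va\v{s}kevi\v{c}ius, Kanade and Rebeschini, 2019; Zhao, Yang and He, 2022).

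For neural networks, selection theory has mostly concerned global optimizers. Examples are Feng and Simon (2017), the two-step adaptive group LASSO of Dinh and Ho (2020), and the recent results of Tan, Li and Lin (2026) and Li et al.\ (2026). Chen et al.\ (2021) do analyze an algorithm, but it enforces an $\ell_0$ constraint and needs a restricted Hessian condition. Zhang, Zhou and Song (2026) proposed NNMR as a simpler way to uncover high-order synergy. It combines $L_1$-penalized input gates, as in Li, Chen and Wasserman (2016), with the depth penalty of Tan, Zhou and Lin (2024), and trains all parameters together.

NNMR cannot be explained through its minimizers. Halving a gate and doubling the weights that leave it preserves the fit and lowers the penalty. A minimizer therefore either does not exist or selects nothing. In this paper we study the training path instead, and show that this degeneracy is what allows a plain $L_1$ penalty to discard proxies.

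First, we determine which gates open (Theorem~\ref{th:open}). The result needs bounded data, small penalties and an analytic nonpolynomial activation. It holds at every depth and width, for almost every start with closed gates, and assumes nothing about the success of training. For independent covariates, the relevant set is found exactly when it can be ordered so that each variable has a nonzero linear effect conditionally on its predecessors. Interactions of arbitrarily high fixed order can then be uncovered from $O(\log p)$ observations, even if only one variable has a marginal effect.

Second, we determine which gates survive (Theorem~\ref{th:oracle}). Suppose that the path, with bounded first-layer columns and a small gate penalty, enters a fixed neighborhood of a sparse nondegenerate local minimizer of the population criterion. Then all gates outside its support close in finite time and never reopen. Weights that the depth penalty holds strictly at their identity values reach those values exactly, and the fit converges to the oracle estimator. The gate penalty can stay fixed as $n$ grows, because its bias disappears during training.

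Third, we identify settings in which these hypotheses hold and lead to correct selection. Gaussian covariates need neither a global optimum nor a correctly specified network to rule out false discoveries (Proposition~\ref{pr:reg}). For linear and known-link monotone single-index models, we prove that the path does enter the neighborhood (Corollary~\ref{co:entry}).

Several ideas are borrowed. Our ordering condition extends the merged-staircase property of Abbe, Boix-Adser\`a and Misiakiewicz (2022). They show that it governs learning by ungated two-layer networks on the hypercube from order $p$ samples, with sufficiency for generic coefficients. Our conclusion concerns selection, but it needs only order $\log p$ samples and covers every function with the property. Identity~\eqref{eq:bal} is a penalized form of the balance laws of Du, Hu and Lee (2018) and Kunin et al.\ (2021). Our comparison with a restricted path adapts the witness method of Wainwright (2009). The use of Stein's identity goes back to Brillinger (1982), and Tsikouras et al.\ (2025) combine it with curvature in the biases, as we do.

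To our knowledge, an oracle property for the limit of ordinary $L_1$-penalized network training has not been proved before. The theorems concern continuous time, smooth activations, and fixed sparsity and network size. For ReLU networks and discrete iterations we prove only a bound on false discoveries.

\section{Methodology}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in\R^p$ is centered. The regression function $f^*(x)=\E(Y\mid X=x)$ depends on the coordinates in a set $S$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the entrywise $L_1$ norm.

\subsection{Neural Network}

With gates $\alpha\in\R^p$, activation $\sigma$ and affine maps $h_l(z)=W_lz+c_l$, the network is
\[
x\mapsto h_{\cD}\circ\sigma\circ\cdots\circ h_1\circ\sigma\{W(\alpha\odot x)+c_0\}.
\]
The matrix $W$ has columns $w_1,\dots,w_p\in\R^m$. The fit depends on $(\alpha,W)$ only through the matrix $B$ with columns $b_j=\alpha_jw_j$. Let $\vt$ collect $c_0$ and all later weights and biases. We write the network as $F(Bx,\vt)$ and call $\omega=(B,\vt)$ the effective parameter. Put
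\[
L(\omega)=\frac1{2n}\sum_{i=1}^n\{Y_i-F(BX_i,\vt)\}^2,\qquad R(\omega)=\E L(\omega),\qquad G_j=\nabla_{b_j}L .
\]

\subsection{Variable Selection}

Up to the factor $1/2$ in $L$, the NNMR criterion is
\[
J=L(\omega)+\lambda\|\alpha\|_1+P(\vt),\qquad
P(\vt)=\lambda_2\sum_{l=1}^{\cD}\bigl(\|W_l-I\|_1+\|c_l\|_1\bigr),
\]
where $\lambda>0$, $\lambda_2\ge0$, and $I$ is rectangular where necessary. Thus $P$ is a sum of terms $\lambda_2|\vt_a-\vt_a^\circ|$, and neither $W$ nor $c_0$ is penalized. Training is the subgradient flow
\begin{equation}\label{eq:flow}
\dot\alpha_j\in-\langle w_j,G_j\rangle-\lambda\,\partial|\alpha_j|,\qquad
\dot w_j=-\alpha_jG_j,\qquad
\dot\vt\in-\nabla_\vt L-\partial P(\vt).
\end{equation}
The selected set is $\hat S(t)=\{j:\alpha_j(t)\ne0\}$. A \emph{closed start} has $\alpha(0)=0$ and $1\le\|w_j(0)\|\le2$ for all $j$, and does not depend on the data.

The subgradient flow of a $C^2$ function plus a finite convex function has a unique locally absolutely continuous solution and obeys the energy identity (Br\'ezis, 1973, Chapter III, after localization). For almost every $t$,
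\begin{equation}\label{eq:energy}
\dot J=-\|\dot\alpha\|^2-\|\dot W\|^2-\|\dot\vt\|^2 .
\end{equation}
Since $J\ge0$, the parameters move at most $\{tJ(0)\}^{1/2}$ in time $t$, so the solution exists for all $t$.

Let $q_j=\|w_j\|^2-\alpha_j^2$. It follows directly from~\eqref{eq:flow} that
\begin{equation}\label{eq:bal}
\frac12\frac{d}{dt}\alpha_j^2=-\langle b_j,G_j\rangle-\lambda|\alpha_j|,\qquad \dot q_j=2\lambda|\alpha_j| .
\end{equation}
This identity drives our second theorem. The gate penalty equals $\sum_j(\lambda/\|w_j\|)\|b_j\|$, a group LASSO whose weights fall for as long as a variable is in use. For a relevant variable $\|w_j\|$ grows like $t^{1/3}$, so the shrinkage bias is of order $t^{-1/3}$. A proxy is used only to offset that bias, and its $\|w_j\|$ grows at most like $t^{1/6}$. Apart from noise, the force $\langle w_j,G_j\rangle$ holding its gate open is then $O(t^{-1/6})$, which eventually falls below $\lambda$.

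\section{Theory}

\subsection{Which Gates Open}

Call $A'\subseteq\{1,\dots,p\}$ \emph{saturated} if, almost surely,
\begin{equation}\label{eq:sat}
\E(X_j\mid X_{A'})=0\quad\text{and}\quad \E(YX_j\mid X_{A'})=0\qquad\text{for all }j\notin A'.
\end{equation}
Start from the empty set and repeatedly add an index that violates~\eqref{eq:sat}. By the tower property, the result is contained in every saturated set. It is therefore the smallest one. We call it the \emph{hereditary set} $A$.

\begin{theorem}\label{th:open}
Let $\sigma$ be real analytic on $\R$ and not a polynomial, let the depth and widths be arbitrary but fixed, and let $|Y|\le K$ and $|X_j|\le K$ for all $j$. Consider a closed start. For Lebesgue-almost every $(W_A(0),\vt(0))$, there is a set of exceptional times, finite in each bounded interval, with the following property.

For every compact set $\cT\subset(0,\infty)$ containing no exceptional time, there are $\lambda_0,C>0$ such that, if $0<\lambda\le\lambda_0$ and $0\le\lambda_2\le\lambda_0$, then
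\[
\hat S(t)\subseteq A\ \text{ for all }t\le\max\cT,\qquad \hat S(t)=A\ \text{ for all }t\in\cT,
\]
with probability at least $1-Cp\lambda^{-C}\exp(-n\lambda^2/C)$. The constants depend only on $\cT$, $K$, the network, $(W_A(0),\vt(0))$ and the law of $(X_A,Y)$.
\end{theorem}

For independent covariates, $S$ is saturated and so $A\subseteq S$. Equality holds if and only if $S$ has an ordering $j_1,\dots,j_s$ such that no $\E(YX_{j_k}\mid X_{j_1},\dots,X_{j_{k-1}})$ vanishes almost surely. For example,
\[
f^*(x)=x_1+x_1x_2+\dots+x_1x_2\cdots x_s
\]
has $A=S$, although marginal regression sees only $x_1$. The pure interaction $x_1x_2$ has $A=\emptyset$.

Zhang, Zhou and Song (2026) simulate from $x_0^3(x_2^2+x_5)-|x_7|\cos x_8$. With independent uniform covariates on $[-1,1]$, this function has $A=\{0,5\}$, because the other variables enter evenly. If the centered squares are supplied as further inputs, $A$ involves all five relevant variables and no others.

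\subsection{Which Gates Survive}

When covariates are correlated, $A$ can include proxies. Our second theorem shows that training removes them. It places no restriction on the size of $A$ and allows any $F$ satisfying (C1), including residual networks. Fix $K\ge1$ and assume the following.

\begin{itemize}
\item[(C1)] $F(u,\vt)$ is $C^3$, and its partial derivatives of orders $0$ to $3$ are bounded in absolute value by $K(1+\|u\|+\|\vt\|)^K$.
\item[(C2)] For all $k\ge1$ and unit vectors $v$, the $L_k$ norms of $Y$ and $v^\top X$ are at most $(Kk)^K$.
\item[(C3)] $\lambda_2\le K$, and $\omega^*=(B^*,\vt^*)$ is a \emph{regular point}, meaning that for some possibly empty set $\cI$ of penalized coordinates of $\vt$:
\begin{itemize}
\item[(a)] $\omega^*$ is a stationary point of $R+P$, $\|\omega^*\|\le K$, and $\|b_j^*\|\ge1/K$ for every $j$ in $S^*=\{j:b_j^*\ne0\}$;
\item[(b)] $\vt_a^*=\vt_a^\circ$ and $|\partial_aR(\omega^*)|\le\lambda_2-1/K$ for $a\in\cI$;
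\item[(c)] $\Delta^\top\nabla^2R(\omega^*)\Delta\ge\|\Delta\|^2/K$ whenever $\Delta_\cI=0$.
\end{itemize}
\end{itemize}

Condition (C1) covers sigmoid, tanh, softplus and polynomial activations. The set $\cI$ consists of weights held in place by the depth penalty, and no curvature is needed in these directions. The \emph{oracle estimator} is
\[
\hat\omega=\arg\min\bigl\{L(\omega)+P(\vt):\ b_j=0\text{ for }j\notin S^*,\ \vt_\cI=\vt^\circ_\cI,\ \|\omega-\omega^*\|\le r\bigr\},
\]
for a small constant $r$ fixed in the proof. It involves no gate penalty. Let $\zeta_n=\log^{\gamma}(2np)/\sqrt n$, where $\gamma$ is a sufficiently large constant depending on $K$. If $Y$ and all $X_j$ are bounded by $K$, take instead $\zeta_n=\{\log(2p)/n\}^{1/2}$.

\begin{theorem}\label{th:oracle}
Assume (C1)--(C3). There are $r,\delta>0$, depending only on $K$, $m$ and $\dim\vt$, such that for every $Q\ge1$ there is a constant $C$, depending in addition only on $Q$, with the following property. Let $0<\lambda\le1$. With probability at least $1-C\lambda^{-C}\zeta_n$, the estimator $\hat\omega$ is unique, and every solution of~\eqref{eq:flow} that at some time $t_0$ satisfies
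\begin{equation}\label{eq:entry}
\|\omega(t_0)-\omega^*\|^2+\lambda\|\alpha(t_0)\|_1\le\delta,\qquad 1\le q_j(t_0)\le Q\ \text{ for all }j,
\end{equation}
has these properties:
\begin{itemize}
\item[(i)] $\hat S(t)=S^*$ and $\vt_\cI(t)=\vt_\cI^\circ$ for all $t\ge t_0+C/\lambda$;
\item[(ii)] $\|\omega(t)-\hat\omega\|\le C\lambda^{2/3}(t-t_0)^{-1/3}$ for the same $t$;
\item[(iii)] $(3\lambda t)^{1/3}|\alpha_j(t)|\to\|\hat b_j\|^{2/3}$ as $t\to\infty$, for $j\in S^*$.
\end{itemize}
\end{theorem}

The neighborhood in~\eqref{eq:entry} does not shrink with $n$ or $p$, and any number of false gates may be open at time $t_0$. From a closed start, the condition on $q_j$ holds with $Q=[2+\{t_0J(0)\}^{1/2}]^2$, by~\eqref{eq:energy} and~\eqref{eq:bal}.

The next result relates $S^*$ to $S$. It also reduces (C3) to a condition on the \emph{reduced problem}, in which only $X_S$ is observed.

\begin{proposition}\label{pr:reg}
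Assume (C1) and (C2) for the network of Section 2.1.
\begin{itemize}
\item[(a)] Let $X\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/K,K]$. Let $f^*$ be locally Lipschitz with a gradient of polynomial growth. Then every regular point has
\[
S^*=\bigl\{j:\E[\nabla_uF(B^*X,\vt^*)\,\partial_jf^*(X)]\ne0\bigr\}\subseteq S .
\]
Moreover, every regular point of the reduced problem, padded with zero columns, is regular for the full problem.
\item[(b)] Let $\lambda_2=0$ and $f^*(x)=F(B^*x,\vt^*)$, where the nonzero columns of $B^*$ are indexed by $S$. Suppose $\Cov(X_{S^c}\mid X_S)\succeq I/K$ almost surely. If $\omega^*$ is regular for the reduced problem, it is regular for the full problem.
\end{itemize}
In both parts, passing to the full problem enlarges $K$ by an amount independent of $p$.
\end{proposition}

The reduced problem in (b) is regular, for instance, for irreducible sigmoid networks with one hidden layer when $X_S$ has a positive continuous density (Fukumizu, 1996). We now give two cases in which~\eqref{eq:entry} can be verified.

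\begin{corollary}\label{co:entry}
Assume (C1)--(C3), $\lambda_2=0$, and a closed start with $\|\vt(0)\|\le K$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $m=1$, and $\langle\nabla R(\omega),\omega-\omega^*\rangle\ge\|\omega-\omega^*\|^2/K$ for all $\omega$.
\item[(b)] The network and data are as in Theorem~\ref{th:open}, the law of $(X_A,Y)$ and the values $(W_A(0),\vt(0))$ are fixed, and the unpenalized population flow from this start has $\omega(t)\to\omega^*$.
\end{itemize}
Then for every fixed, sufficiently small $\lambda>0$, conclusions (i)--(iii) hold with bounded $t_0$, with probability tending to one as $\zeta_n\to0$.
\end{corollary}

Case (a) includes $f^*(x)=\phi(\beta^{*\top}x+\vt^*)$, fitted with $F(u,\vt)=\phi(u+\vt)$, when $\phi'\ge c>0$ and $\Cov(X)\succeq cI$. Indeed, with $z$ and $z^*$ the fitted and true indices, the inner product is $\E[\{\phi(z)-\phi(z^*)\}\phi'(z)(z-z^*)]\ge c^2\E(z-z^*)^2$.

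For a concrete example, let $Y=X_1+X_2+\varepsilon$ with Gaussian noise and standardized Gaussian covariates, where $X_1,X_2$ are independent and $X_3$ has correlation $0.6$ with each. The irrepresentable condition fails, so no tuning makes the LASSO sign consistent (Zhao and Yu, 2006). The gated flow selects $\{1,2\}$ and converges to least squares on these two variables.

If the law of $(X_{S^*},Y)$ and the limit $\omega^*$ are fixed, then $\hat\omega$ in Corollary~\ref{co:entry} is an ordinary smooth $M$-estimator of fixed dimension. The limit of training inherits its asymptotic normality with the sandwich covariance (van der Vaart, 1998, Chapter 5). Wald intervals are then valid without sample splitting. This statement is pointwise and relies on the signal bound in (C3).

\section{Computation}

Theorem~\ref{th:oracle}(iii) shows that the gates of relevant variables also tend to zero. Any fixed truncation level, such as the one used by Zhang, Zhou and Song (2026), eventually exceeds all of them. The stable quantities are the exact zeros and the norms $\|b_j\|$.

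In discrete time, exact zeros are produced by the proximal update
\begin{equation}\label{eq:prox}
\alpha_j\leftarrow\operatorname{soft}_{\eta\lambda}\bigl(\alpha_j-\eta\langle w_j,G_j\rangle\bigr),\qquad
\operatorname{soft}_a(x)=\operatorname{sign}(x)(|x|-a)_+ ,
\end{equation}
with step size $\eta>0$. The following bound allows any activation, including ReLU with the derivatives used by backpropagation. Put $z_{ij}=\{F(BX_i,\vt)-Y_i\}\langle w_j,\nabla_uF(BX_i,\vt)\rangle$.

\begin{proposition}\label{pr:relu}
Suppose $|X_j|\le K$ and $\E(X_j\mid X_S,Y)=0$ for $j\notin S$. From a closed start, update the gates by~\eqref{eq:prox}. Update $(W,\vt)$ by any rule based on the parameter values and the gradients in $(W,\vt)$ computed so far. Truncation steps may be interleaved. For $v>0$, the probability that $\max_jn^{-1}\sum_iz_{ij}^2\le v^2$ throughout the first $T$ iterations, and yet some gate outside $S$ opens during them, is at most $2pT\exp\{-n\lambda^2/(2K^2v^2)\}$.
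\end{proposition}

The size of the network does not enter this bound, and the quantity compared with $v^2$ can be monitored during training.

\section{Discussion}

We have described two stages in the training of a gated network. From a closed start, the gates that open are those of the hereditary set. Near a regular point, the growth of the unpenalized first layer removes the shrinkage on the variables in use and closes the remaining gates. Fixing the norms of the first-layer columns would make the criterion well posed, but would turn it into a group LASSO and remove this mechanism.

For general networks, Theorem~\ref{th:oracle} is local: we do not prove that training always reaches a regular point. Regularity also excludes redundant units in the first layer, which Dinh and Ho (2020) allow for global minimizers. Our constants are not tracked in the sparsity or the network size. Extending the oracle property to these settings, and to ReLU networks trained in discrete time, remains open.

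\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abbe, E., Boix-Adser\`a, E. and Misiakiewicz, T. (2022). The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. \emph{COLT}.
\item Br\'ezis, H. (1973). \emph{Op\'erateurs maximaux monotones}. North-Holland.
\item Brillinger, D. R. (1982). A generalized linear model with ``Gaussian'' regressor variables. In \emph{A Festschrift for Erich L. Lehmann}.
\item Chen, Y., Gao, Q., Liang, F. and Wang, X. (2021). Nonlinear variable selection via deep neural networks. \emph{J. Comput. Graph. Statist.} 30.
\item Dinh, V. and Ho, L. S. T. (2020). Consistent feature selection for analytic deep neural networks. \emph{NeurIPS}.
\item Du, S. S., Hu, W. and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}.
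\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.
\item Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} 42.
\item Feng, J. and Simon, N. (2017). Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592.
\item Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron network. \emph{Neural Networks} 9.
\item Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D. and Tanaka, H. (2021). Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. \emph{ICLR}.
\item Li, H., Wang, T., Zhang, S. and Ma, S. (2026). Deep multitask learning for mixed-type outcomes with shared sparsity. arXiv:2607.00995.
\item Li, Y., Chen, C.-Y. and Wasserman, W. W. (2016). Deep feature selection: theory and application to identify enhancers and promoters. \emph{J. Comput. Biol.} 23.
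\item Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{ALT}.
\item Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46.
\item Osher, S., Ruan, F., Xiong, J., Yao, Y. and Yin, W. (2016). Sparse recovery via differential inclusions. \emph{Appl. Comput. Harmon. Anal.} 41.
\item Tan, Z., Li, L. and Lin, H. (2026). Minimal sufficient representations for self-interpretable deep neural networks. arXiv:2603.24041.
\item Tan, Z., Zhou, L. and Lin, H. (2024). Generative adversarial learning with optimal input dimension and its adaptive generator architecture. arXiv:2405.03723.
\item Tsikouras, N., Pantis, Y., Mitliagkas, I. and Tzamos, C. (2025). A derandomization framework for structure discovery: applications in neural networks and beyond. Preprint.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
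\item Va\v{s}kevi\v{c}ius, T., Kanade, V. and Rebeschini, P. (2019). Implicit regularization for optimal sparse recovery. \emph{NeurIPS}.
\item Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55.
\item Zhang, J., Zhou, L. and Song, P. (2026). Neural network machine regression (NNMR): a deep learning framework for uncovering high-order synergistic effects. arXiv:2602.02172.
\item Zhao, P., Yang, Y. and He, Q.-C. (2022). High-dimensional linear regression via implicit regularization. \emph{Biometrika} 109.
\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{J. Mach. Learn. Res.} 7.
\item Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.} 101.
\end{list}}

\section*{Appendix}

\subsection*{Proofs of Theorems}

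The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, $p$ or $\lambda$. Differential relations hold for almost every $t$.

\medskip\noindent\textbf{Proof of Theorem~\ref{th:open}.}
Let $\bar\alpha(t)$ be the gates of the unpenalized population flow restricted to the variables in $A$. By Lemma~\ref{le:pop}, for almost every start each $\bar\alpha_j$, $j\in A$, is a nonzero analytic function on $[0,\infty)$. Define the exceptional times to be their zeros. Then $|\bar\alpha_j|\ge c$ on $\cT$.

Now run~\eqref{eq:flow} restricted to $A$, with $\lambda,\lambda_2\le1$. Since $J(0)\le C$, both restricted flows stay in a fixed ball until time $\max\cT$. On this ball, each entry of $\nabla L$, including those of $G_j$ for $j\notin A$, is an average of independent terms that are bounded by $C$ and $C$-Lipschitz in $(B_A,\vt)$. Apply Hoeffding's inequality on a $c\lambda$-net, which has at most $C\lambda^{-C}$ points. With the stated probability, uniformly on the ball,
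\[
\max_{j\le p}\|G_j-\nabla_{b_j}R\|\le\lambda/2,\qquad \|\nabla_\vt(L-R)\|\le\lambda/2 .
\]

For $j\notin A$, saturation gives $\nabla_{b_j}R=\E[(F-Y)\nabla_uF\,X_j]=0$. Hence $|\langle w_j(0),G_j\rangle|\le\lambda$ along the restricted path. That path, completed by $\alpha_j=0$ and $w_j=w_j(0)$ for $j\notin A$, therefore solves the full system~\eqref{eq:flow}. By uniqueness it is the solution, which proves $\hat S(t)\subseteq A$.

The velocity of this path differs from the unpenalized population vector field by at most $C(\lambda+\lambda_2)$. By Gronwall's inequality, the two paths stay within $C(\lambda+\lambda_2)$ of each other until time $\max\cT$. For small $\lambda_0$, every gate in $A$ is thus nonzero on $\cT$. \qed

\noindent\textbf{Proof of Theorem~\ref{th:oracle}.}
Let $N$ be the complement of $S^*$, and note that $|S^*|\le K^4$. The constants in Steps 1 and 2 do not depend on $Q$ unless stated.

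\emph{Step 1: local geometry.}
By (C2), each $L_k$ norm of $\|BX\|$ is at most a constant times $\|B\|$. With (C1) and H\"older's inequality, this shows that $\nabla^2R$ is bounded and Lipschitz in operator norm on the unit ball around $\omega^*$. By (C3)(c) and Young's inequality, there are $\kappa\le1\le C_0$ and $r\le1/(8KC_0)$ such that
\begin{equation}\label{eq:hess}
\Delta^\top\nabla^2R(\omega)\Delta\ge2\kappa\|\Delta\|^2-C_0\|\Delta_\cI\|^2,\qquad \|\nabla^2R(\omega)\|_{\rm op}\le C_0,
\end{equation}
whenever $\|\omega-\omega^*\|\le2r$.

Let $\bar Q\ge Q+1$ be a constant to be fixed in Step 5. Put $\rho=2\bar Q/\lambda$ and $\eta=c_*\lambda/(\bar Q\rho)$, with $c_*$ small. We work on the event that all entries of $\nabla(L-R)$ and $\nabla^2(L-R)$ are at most $\eta$ in absolute value on $\{\|\omega\|_1\le C\rho\}$. Here $C$ is large enough that this ball contains all parameters used below. By Lemma~\ref{le:unif} and Markov's inequality, the event has probability at least $1-C\lambda^{-C}\zeta_n$, with a constant that depends on $\bar Q$.

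The oracle problem has bounded dimension. Its objective is $\kappa$-strongly convex and has a subgradient of norm at most $C\eta$ at $\omega^*$. So $\hat\omega$ is unique, lies within $C\eta$ of $\omega^*$, and is interior to the ball of radius $r$. Put $\hat\xi=-\nabla_\vt L(\hat\omega)$. By (C3)(b), $|\hat\xi_a|\le\lambda_2-1/(2K)$ for $a\in\cI$. Together with optimality in the other coordinates, this gives $\hat\xi\in\partial P(\hat\vt)$. Define
\[
\tilde L=L(\omega)-L(\hat\omega)+\langle\hat\xi,\vt-\hat\vt\rangle,\qquad
D=P(\vt)-P(\hat\vt)-\langle\hat\xi,\vt-\hat\vt\rangle,
\]
and write $\Delta=\omega-\hat\omega$, $d=\|\Delta\|$ and $\nu=\sum_{j\in N}\|b_j\|$. Then
\begin{equation}\label{eq:D}
\|\Delta_\cI\|_1/(2K)\le D\le Cd .
\end{equation}

At $\hat\omega$, the gradient of $\tilde L$ vanishes in $(B_{S^*},\vt)$. Its block for each $j\in N$ has norm at most $C\eta$, since $\nabla_{b_j}R(\omega^*)=0$. Expand around $\hat\omega$ on the convex set $U=\{d\le r,\ \nu\le\rho\}$. Because $\|\Delta\|_1\le C(d+\nu)$, replacing $\nabla^2L$ by $\nabla^2R$ changes the quadratic form in $\Delta$ by at most $C\eta(d^2+\rho\nu)$. Also $C_0\|\Delta_\cI\|^2\le D/2$, by~\eqref{eq:D} and the choice of $r$. With $\epsilon=C\eta\rho$, we obtain on $U$
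\begin{gather}
\langle\nabla\tilde L,\Delta\rangle\ge\kappa d^2-\epsilon\nu-D/2,\label{eq:a}\\
\kappa d^2/2-\epsilon\nu-D/2\le\tilde L\le C_0d^2+\epsilon\nu,\label{eq:b}\\
\|G_j\|\le C_0d+\epsilon\quad(j\in N),\qquad|\partial_a\tilde L|\le C_0d+\epsilon\quad(a\in\cI).\label{eq:c}
\end{gather}
For small $c_*$ we have $\epsilon\bar Q\le\lambda/4$ and $\epsilon\le1/(8K)$.

\emph{Step 2: confinement.}
By~\eqref{eq:bal}, $\|w_j\|^2\ge1+\alpha_j^2$ for all $t\ge t_0$. In particular
\begin{equation}\label{eq:ab}
|\alpha_j|\le\|b_j\|,\qquad\alpha_j^2\le\|b_j\| .
\end{equation}
Let $\tilde J=\tilde L+D+\lambda\|\alpha\|_1$, which differs from $J$ by a constant and is nonincreasing. Whenever $\max_{j\in N}\|w_j\|\le\bar Q$,
\begin{equation}\label{eq:noise}
\epsilon\nu\le\tfrac14\lambda\|\alpha_N\|_1 .
\end{equation}

Take $c_*$ small enough, given $\delta$, that $\|\hat\omega-\omega^*\|\le\sqrt\delta$. At time $t_0$ we then have $d\le2\sqrt\delta$, $\|w_j\|^2\le Q+1<\bar Q^2$ for $j\in N$, and $\nu<\rho$. If $2\sqrt\delta<r$, then~\eqref{eq:D}, \eqref{eq:b} and~\eqref{eq:noise} give $\tilde J(t_0)\le C\sqrt\delta$. Fix $\delta$ so that $2\sqrt\delta<r$ and this bound is at most $\kappa r^2/4$.

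Let $t_*\le\infty$ be the first time after $t_0$ at which $d=r$, $\nu=\rho$ or $\max_{j\in N}\|w_j\|=\bar Q$. Up to that time,
\[
\tfrac12\kappa d^2+\tfrac34\lambda\|\alpha\|_1\le\tilde J\le\tfrac14\kappa r^2 .
\]
Hence $d<r$ and $\nu\le\bar Q\|\alpha\|_1<\rho$, so only the third alternative can occur. In Steps 3 to 5 we take $t_0\le t\le t_*$. The constants there may depend on $Q$, but not on $\bar Q$.

\emph{Step 3: the gates in $S^*$.}
For $j\in S^*$ we have $1/(2K)\le\|b_j\|\le2K$, so these gates are open. By~\eqref{eq:ab}, $q_j\le\|w_j\|^2\le(1+2K)q_j$. By~\eqref{eq:bal},
\begin{equation}\label{eq:q}
\frac{d}{dt}q_j^{3/2}=3\lambda\|b_j\|\frac{\sqrt{q_j}}{\|w_j\|}\in[c\lambda,C\lambda].
\end{equation}
Set $y=\{1+\lambda(t-t_0)\}^{1/3}$. Since $1\le q_j(t_0)\le Q$,
\begin{equation}\label{eq:y}
cy\le\|w_j\|\le Cy,\qquad c/y\le|\alpha_j|\le C/y\qquad(j\in S^*).
\end{equation}

\emph{Step 4: decay of the error.}
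Define
\[
\cE=d^2+D+\lambda\|\alpha_N\|_1,\qquad g^2=\|\dot\vt\|^2+\sum_{j\in S^*}\|G_j\|^2 .
\]
Subtract from $\tilde J$ the penalty that the oracle fit would pay at the current weights:
\[
V=\tilde J-\lambda\sum_{j\in S^*}\frac{\|\hat b_j\|}{\|w_j\|}
=\tilde L+D+\lambda\|\alpha_N\|_1+\lambda\sum_{j\in S^*}\frac{\|b_j\|-\|\hat b_j\|}{\|w_j\|}.
\]
By~\eqref{eq:y}, the last term is at most $C\lambda d/y\le\kappa d^2/4+C\lambda^2y^{-2}$ in absolute value. So~\eqref{eq:b} and~\eqref{eq:noise} give
\begin{equation}\label{eq:V}
c\,\cE-C\lambda^2y^{-2}\le V\le C\cE+C\lambda^2y^{-2}.
\end{equation}
By~\eqref{eq:energy}, Young's inequality, $\dot w_j=-\alpha_jG_j$ and~\eqref{eq:y},
\begin{align}
\dot V&\le-\|\dot\vt\|^2-\sum_{j\in S^*}\Bigl(\|\dot w_j\|^2-\frac{\lambda\|\hat b_j\|\,\|\dot w_j\|}{\|w_j\|^2}\Bigr)\notag\\
&\le-\|\dot\vt\|^2-\frac12\sum_{j\in S^*}\alpha_j^2\|G_j\|^2+C\lambda^2y^{-4}
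\le-c_1y^{-2}g^2+C\lambda^2y^{-4}.\label{eq:dV}
\end{align}

Next let $Z=\|\alpha_N\|^2/2$, so that $0\le Z\le d^2/2$ by~\eqref{eq:ab}. Write $-\dot\vt=\nabla_\vt L+\xi$ with $\xi\in\partial P(\vt)$. Convexity gives $\langle\xi-\hat\xi,\vt-\hat\vt\rangle\ge D$, and therefore
\[
\langle\nabla\tilde L,\Delta\rangle\le\sum_{j\in N}\langle b_j,G_j\rangle+gd-D .
\]
Combining this with~\eqref{eq:bal}, \eqref{eq:a} and~\eqref{eq:noise},
\begin{equation}\label{eq:dZ}
\dot Z\le-\kappa d^2-\tfrac12D-\tfrac34\lambda\|\alpha_N\|_1+gd\le-c\,\cE+g^2/(2\kappa).
\end{equation}

Put $\Psi=V+2\kappa c_1y^{-2}Z$. It satisfies the same bounds~\eqref{eq:V} as $V$. The terms in $g^2$ from~\eqref{eq:dV} and~\eqref{eq:dZ} cancel, and $y$ is increasing. Hence
\[
\dot\Psi\le-cy^{-2}\cE+C\lambda^2y^{-4}\le-cy^{-2}\Psi+C\lambda^2y^{-4}.
\]
Since $dt=3y^2dy/\lambda$, this reads $d\Psi/dy\le-(c/\lambda)\Psi+C\lambda y^{-2}$, with $\Psi\le C$ at $y=1$. For $1\le v\le y$ we have $y/v\le1+y-v$. As $\lambda\le1$,
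\[
\int_1^ye^{-c(y-v)/\lambda}v^{-2}\,dv\le y^{-2}\int_0^\infty e^{-cz/\lambda}(1+z)^2\,dz\le C\lambda y^{-2}.
\]
Integrating the differential inequality and using~\eqref{eq:V}, we conclude that
\begin{equation}\label{eq:decay}
\cE\le Ce^{-c(y-1)/\lambda}+C\lambda^2y^{-2}.
\end{equation}

\emph{Step 5: the gates in $N$ close.}
For $j\in N$ we have $|\alpha_j|\le d\le1$. By~\eqref{eq:bal} and~\eqref{eq:decay},
\[
\|w_j\|^2\le Q+1+2\int_{t_0}^t\cE\,dt\le C+C\lambda y .
\]
For $y\ge2$, the exponential in~\eqref{eq:decay} is at most $C\lambda^2y^{-2}$. There is thus a constant $C_1$, independent of $\bar Q$, such that
\begin{equation}\label{eq:race}
\max_{j\in N}\|w_j\|\le C_1\sqrt y\quad(y\ge1),\qquad d\le C_1\lambda/y\quad(y\ge2).
\end{equation}
Let $y_1=\max\{2,(4C_0C_1^2)^2\}$. For $y\ge y_1$, \eqref{eq:c} gives
\[
|\langle w_j,G_j\rangle|\le C_0C_1^2\lambda y^{-1/2}+\epsilon\bar Q\le\lambda/2\qquad(j\in N).
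\]
From then on, $|\alpha_j|$ falls at speed at least $\lambda/2$ whenever it is positive. It reaches zero within a further time $2/\lambda$, that is, by $y_2=(y_1^3+2)^{1/3}$, and stays there. After that, $w_j$ is constant.

Thus $\max_{j\in N}\|w_j\|\le C_1\sqrt{y_2}$ up to time $t_*$. Choose $\bar Q=Q+1+C_1\sqrt{y_2}$. The third alternative in Step 2 is then impossible as well, so $t_*=\infty$.

\emph{Step 6: conclusion.}
Steps 3 and 5 give $\hat S(t)=S^*$ for $y\ge y_2$. For $a\in\cI$, \eqref{eq:c} gives
\[
|\partial_aL|\le|\hat\xi_a|+C_0r+\epsilon\le\lambda_2-1/(4K).
\]
So $\vt_a$ reaches $\vt_a^\circ$ by time $t_0+4Kr$ and stays there. This proves (i), and (ii) follows from~\eqref{eq:race}. Finally, for $j\in S^*$ we have $b_j\to\hat b_j$ and $\alpha_j\to0$. Then~\eqref{eq:q} yields $\|w_j\|^3/t\to3\lambda\|\hat b_j\|$, and $|\alpha_j|=\|b_j\|/\|w_j\|$ gives (iii). \qed

\noindent\textbf{Proof of Proposition~\ref{pr:reg}.}
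Up to a constant, $R=\E\ell$, where $\ell=\{F(u,\vt)-f^*(X)\}^2/2$ is evaluated at $u=BX$. Let $M=\E\nabla_u^2\ell$ at $\omega^*$. Since $u$ and $c_0$ enter through their sum, $M$ is the Hessian of $R$ in $c_0$. This bias is unpenalized, so $M\succeq I/K$ at a regular point of either problem.

(a) Gaussian integration by parts gives
\[
0=\nabla_BR(\omega^*)=\E[(F-f^*)\nabla_uF\,X^\top]=\bigl(MB^*-\E[\nabla_uF\,\nabla f^{*\top}]\bigr)\Sigma .
\]
As $M$ and $\Sigma$ are invertible, the formula for $S^*$ follows.

For the second claim, write $X_{S^c}=\Gamma X_S+X'$, with $X'$ centered and independent of $X_S$. Then $\|\Gamma\|_{\rm op}\le K^2$ and $\Cov(X')\succeq I/K$. At the padded point, the derivatives of $\ell$ are functions of $X_S$. Hence $\nabla_{B_{S^c}}R=(\nabla_{B_S}R)\Gamma^\top=0$. With $H$ the Hessian form of the reduced problem,
\[
\Delta^\top\nabla^2R\,\Delta=H[\Delta_S+\Delta_{S^c}\Gamma,\Delta_\vt]+\tr\{M\Delta_{S^c}\Cov(X')\Delta_{S^c}^\top\}.
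\]
If $\Delta_\cI=0$, this is at least
\[
K^{-1}\bigl(\|\Delta_S+\Delta_{S^c}\Gamma\|^2+\|\Delta_\vt\|^2\bigr)+K^{-2}\|\Delta_{S^c}\|^2\ge c\|\Delta\|^2 .
\]

(b) The point $\omega^*$ minimizes $R$, so it is stationary. Its Hessian form is $\E(T_1+T_2)^2$, where
\[
T_1=\nabla_uF^\top\Delta_SX_S+\nabla_\vt F^\top\Delta_\vt,\qquad T_2=\nabla_uF^\top\Delta_{S^c}X_{S^c}.
\]
Since $T_1$ is a function of $X_S$, the form is at least $\E\operatorname{Var}(T_2\mid X_S)\ge K^{-2}\|\Delta_{S^c}\|^2$. It is also at least
\[
\tfrac12\E T_1^2-\E T_2^2\ge(2K)^{-1}\bigl(\|\Delta_S\|^2+\|\Delta_\vt\|^2\bigr)-C\|\Delta_{S^c}\|^2 .
\]
A suitable convex combination of these two bounds is at least $c\|\Delta\|^2$. \qed

\noindent\textbf{Proof of Corollary~\ref{co:entry}.}
It suffices to verify~\eqref{eq:entry} with bounded $t_0$ and $Q$.

(a) By Chebyshev's inequality, $J(0)\le C_2$ with probability tending to one. Fix $T$. On $[0,T]$ we have $1\le q_j\le\|w_j\|^2\le(2+\sqrt{TC_2})^2$ and $\lambda\|\alpha\|_1\le C_2$. Thus $\|\omega\|_1\le C_T/\lambda$. Write $d=\|\omega-\omega^*\|$. By Lemma~\ref{le:unif}, with probability tending to one,
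\[
\langle\nabla L,\omega-\omega^*\rangle\ge d^2/K-\lambda^2\quad\text{on }[0,T].
\]
With $N$, $Z$ and $g$ as above, \eqref{eq:bal} and Young's inequality give
\[
\dot Z\le-\frac{d^2}{2K}-\lambda\|\alpha_N\|_1+\frac{Kg^2}2+\lambda^2 .
\]
Because $m=1$ and $|w_j|\ge1$, we have $|G_j|\le|\dot\alpha_j|+\lambda$, whether or not the gate is open. Hence $g^2\le-2\dot J+2|S^*|\lambda^2$. Integrating from $Z(0)=0$, we find $t_0\le T$ at which
\[
\frac{d^2}{2K}+\lambda\|\alpha_N\|_1\le\frac{KC_2}{T}+C\lambda^2 .
\]
Also $\lambda\|\alpha_{S^*}\|_1\le C\lambda(1+d)$ by~\eqref{eq:ab}. For large $T$ and small $\lambda$, \eqref{eq:entry} holds.

(b) By saturation, the population flow opens no gate outside $A$. Choose $t_0$ at which it is within $\sqrt\delta/2$ of $\omega^*$. The comparison of paths in the proof of Theorem~\ref{th:open} holds for every closed start. With probability tending to one, it gives $\|\omega(t_0)-\omega^*\|\le\sqrt\delta/2+C\lambda$, $\|\alpha(t_0)\|_1\le C$ and $1\le q_j(t_0)\le C$. This implies~\eqref{eq:entry} for small $\lambda$. \qed

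\noindent\textbf{Proof of Proposition~\ref{pr:relu}.}
Consider a second run in which the gates outside $S$ are held at zero. The gradients in the corresponding $w_j$ vanish, so all its iterates and all its $z_{ij}$ are functions of $(X_{i,S},Y_i)_{i\le n}$. Condition on these variables. For $j\notin S$, the force $\langle w_j,G_j\rangle=n^{-1}\sum_iz_{ij}X_{ij}$ is then an average of independent centered terms. If $n^{-1}\sum_iz_{ij}^2\le v^2$, Hoeffding's inequality bounds the probability that its absolute value exceeds $\lambda$ by $2\exp\{-n\lambda^2/(2K^2v^2)\}$. The two runs agree until the first such exceedance. A union bound over variables and iterations completes the proof. \qed

\subsection*{Lemmas}

\begin{lemma}\label{le:pop}
In the setting of Theorem~\ref{th:open}, run~\eqref{eq:flow} on the variables in $A$, with $\lambda=\lambda_2=0$, $R$ in place of $L$, and $\alpha(0)=0$. For almost every $z=(W_A(0),\vt(0))$, each $\alpha_j$, $j\in A$, is a nonzero analytic function of $t\ge0$.
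\end{lemma}

\noindent\textbf{Proof.}
Since the data are bounded, $R$ is analytic. The flow is therefore jointly analytic in $t$ and $z$, where $z$ ranges over the whole Euclidean space. Let $A_1\subseteq A$ index the gates that are not identically zero in $(t,z)$. For $j\in A_1$ write
\[
\alpha_j=a_j(z)t^{k_j}+O(t^{k_j+1}),\qquad k_j\ge1,\quad a_j\not\equiv0 .
\]
The zero set of each analytic function $a_j$ is null. It remains to show that $A_1$ is saturated, which forces $A_1=A$.

\emph{The leading coefficients are triangular.} Fix $j\in A_1$ and let $A_<=\{l\in A_1:k_l<k_j\}$. Every $b_l$ with $l\notin A_<$ is $O(t^{k_j})$. By Gronwall's inequality, $\omega(t)=\omega_<(t)+O(t^{k_j})$, where $\omega_<$ is the flow restricted to $A_<$. Also $w_j(t)=w_j(0)+O(t^{k_j+1})$. Hence
\[
\dot\alpha_j=-\langle w_j(0),\nabla_{b_j}R(\omega_<(t))\rangle+O(t^{k_j}).
\]
Comparing coefficients of $t^{k_j-1}$ gives $a_j=\langle w_j(0),v_j\rangle$, where $v_j$ depends only on $\vt(0)$ and $W_{A_<}(0)$.

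\emph{The flow reaches an open set.} The map
\[
(W_{A_1}(0),\vt(0))\mapsto\bigl((t^{-k_j}b_j(t))_{j\in A_1},\vt(t)\bigr)
\]
extends analytically to $t=0$, where it equals $((a_jw_j(0))_{j\in A_1},\vt(0))$. Order the blocks with $\vt$ first and then by $k_j$. At $t=0$ the Jacobian is block triangular, with diagonal blocks $I$ and $a_jI+w_j(0)v_j^\top$. The latter has determinant $2a_j^m$. At a point where all $a_j\ne0$, the Jacobian is thus nonsingular for small $t>0$. So the effective parameters reached by the flow contain an open subset of $\mathcal M=\{\omega:b_l=0\text{ for }l\notin A_1\}$.

\emph{Saturation.} Let $j\in A\setminus A_1$. Then $w_j$ is constant, $\omega(t)$ does not depend on it, and $\langle w_j,\nabla_{b_j}R(\omega(t))\rangle=0$ for every $w_j\in\R^m$. Thus $\nabla_{b_j}R$ vanishes on an open subset of $\mathcal M$, and by analyticity on all of $\mathcal M$.

Choose $c'$ with $\sigma'(c')\ne0$. Consider the network that uses one unit per layer,
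\[
s_1=\sigma(v^\top X_{A_1}+c),\qquad s_{l+1}=\sigma(\varepsilon s_l+c'),\qquad F=\varepsilon s_{\cD}+c''.
\]
Divide the first entry of $\nabla_{b_j}R=0$ by $\varepsilon^{\cD}\sigma'(c')^{\cD-1}$ and let $\varepsilon\to0$. This gives
\[
\E[(c''-Y)\,\sigma'(v^\top X_{A_1}+c)\,X_j]=0\qquad\text{for all }v,c,c''.
\]
Differentiate repeatedly in $v$ at $v=0$. No derivative of $\sigma$ vanishes identically, so both $X_j$ and $YX_j$ are orthogonal to every polynomial in $X_{A_1}$. Since $X_{A_1}$ is bounded, \eqref{eq:sat} follows for this $j$. For $j\notin A$ it follows from the saturation of $A$ and the tower property. \qed

The last lemma is a routine uniform bound of the kind used by Mei, Bai and Montanari (2018).

\begin{lemma}\label{le:unif}
Assume (C1) and (C2), and let $\rho\ge1$. Let $\Xi$ be the supremum over $\|\omega\|_1\le\rho$ of the largest absolute entry of $\nabla(L-R)$ and $\nabla^2(L-R)$. Then $\E\Xi\le C\rho^C\zeta_n$.
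\end{lemma}

\noindent\textbf{Proof.}
There are at most $Cp^2$ entries. Each is a centered average of terms $\varphi_i(BX_i,\vt)$, where $\varphi_i$ is a first or second partial derivative of $\{Y_i-F(u,\vt)\}^2/2$ multiplied by at most two coordinates of $X_i$. Let $\Lambda=1+\max_i\max(|Y_i|,\|X_i\|_\infty)$. The arguments $(BX_i,\vt)$ lie in a ball of radius $\rho\Lambda$. By (C1), on this ball $\varphi_i$ is bounded by $H=C(\rho\Lambda)^C$ and is $H$-Lipschitz.

Symmetrize with independent signs and condition on the data. The vector contraction inequality (Maurer, 2016) states that, for $H$-Lipschitz $\varphi_i$ and vector-valued $z_i(\omega)$,
\[
\E\sup_\omega\sum_i\varepsilon_i\varphi_i(z_i(\omega))\le\sqrt2H\,\E\sup_\omega\sum_{i,k}\varepsilon_{ik}z_{ik}(\omega).
\]
For $z_i=(BX_i,\vt)$, H\"older's inequality and the sub-Gaussian maximal inequality bound the right side by $CH\rho\Lambda\{n\log(2p)\}^{1/2}$.

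Changing one sign changes the supremum on the left by at most $2H$. By the bounded differences inequality, maximizing over all entries and over $\pm\varphi$ adds at most $CH\{n\log(2p)\}^{1/2}$. Therefore
\[
\E\Xi\le C\rho^C\,\E(\Lambda^C)\{\log(2p)/n\}^{1/2}.
\]
For bounded data, $\Lambda\le1+K$. In general, (C2) with $k$ of order $\log(2np)$ gives $\E\Lambda^C\le C\log^{C'}(2np)$, where $C'$ depends only on $K$. \qed

\end{document}
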